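# The Exact Asymptotic Capacity of Perception Coherence for Concentrated Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Perception coherence measures how well a student model reproduces the dissimilarity rankings of a teacher. Nguyen et al., who introduced it, asked how its best value depends on the capacity of the student. We answer this question when capacity is the output dimension $m$ and the teacher is high-dimensional and concentrated. Precisely, the teacher uses cosine dissimilarity, its features in $\mathbb R^D$ are centered and satisfy Talagrand's transport inequality, and its covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ satisfy $\sum_i\lambda_i^2\ge\kappa D$. Ties are broken at random. As $D\to\infty$, the best coherence over all measurable students with cosine or Euclidean dissimilarity is
$$1-\frac1\pi\arccos\frac{1+\rho_m}{2}+o(1),\qquad \rho_m^2=\frac{\sum_{i\le m}\lambda_i^2}{\sum_i\lambda_i^2}.$$
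Principal component analysis (PCA) attains this value. It is also asymptotically optimal for the squared rank loss and for triplet accuracy. The student need not be continuous, bounded or of finite precision. The proof rests on a structure theorem: under any product distribution, a finite sign pattern of rank $d$ acquires a subexponential margin on most pairs after $o(d)$ nats are revealed.

## 1 Introduction

**Rank-based distillation.** Nguyen et al. (2026) train a lightweight student to order inputs by dissimilarity as its teacher does. They call the resulting agreement *perception coherence*. Their motivation is that a small student may be able to reproduce rankings even when it cannot reproduce the geometry. In their conclusion they leave open how much of the rankings a student of a given capacity can preserve.

**Why the question is difficult.** To approximate inner products in mean square, the best $m$-dimensional student is PCA, by the Eckart–Young theorem. Rankings escape this argument. They are unchanged when the scores of each reference point pass through an arbitrary increasing function. A student may therefore use heavy-tailed scores, or a lexicographic hierarchy of unboundedly many scales. Its matrix of ranks need not have low rank. The question is whether this freedom is worth anything.

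**An overview of the answer.** For concentrated high-dimensional teachers (Assumption 4.1), it is asymptotically worth nothing. The normalized teacher similarity behaves like a standard Gaussian variable. Any comparison made by a student of width $m$ is independent of a Gaussian component of variance $1-\rho_m^2$, and PCA observes everything else. Our contributions are as follows.

- For these teachers, we determine the best coherence, squared rank loss and triplet accuracy at every width, up to an error that vanishes as $D\to\infty$ (Theorem 4.1).
- In the same limit, we show that PCA maximizes the overlap between teacher and student neighborhoods of all sizes at once (Theorem 4.2).
- We prove a decomposition theorem for arbitrary finite sign patterns of rank $d$ (Theorem 4.4). It removes all regularity assumptions on the student.

## 2 Related Work

**Dimension and ordinal accuracy.** Bilu and Linial (2005), Alon et al. (2008), and Chatziafratis and Indyk (2024) study the dimension needed to preserve all comparisons, exactly or up to a relaxation. Two recent works are closest to our question. Arvanitakis, Chatziafratis and Luo (2026) construct random triplet instances, realizable in dimension $D$, on which dimension $c\varepsilon^2D$ gives accuracy at most $1/2+\varepsilon$. Their VC argument covers all embeddings, but leaves the constant $c$ unspecified. Sao (2026) obtains sharp results for linear sketches of Gaussian data under Euclidean distance, including Kendall correlation asymptotic to $\frac2\pi\sqrt{m/D}$ for $1\ll m\ll D$. We obtain an exact limiting curve over all encoders. Ordentlich and Polyanskiy (2024) give an exact law for a different problem, with a budget of bits and squared error on inner products.

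**Sign-rank.** Comparisons made by an embedding form a sign pattern of low rank. Hatami, Hosseini and Meng (2023) and Frick, Hosseini and Vasileuski (2026) bound the rank needed to represent inner-product signs without error outside a gap. Bindua et al. (2026) treat an approximate notion. Classical tools give monochromatic rectangles of density $2^{-O(d)}$ (Alon et al., 2005) and protocols with $O(d)$ bits under product distributions (Kremer, Nisan and Ron, 1999). An exact constant requires cost $o(d)$. Lovett (2016) achieves such a cost for Boolean matrices of rank $d$, whose nonzero entries have a single scale. We use the isotropic position of Forster (2002).

**Decompositions and Gaussian limits.** Austin (2018) and Eldan (2020) decompose measures into concentrated pieces at small entropy cost. Our decomposition uses the optimality conditions for mixture likelihoods (Lindsay, 1983). Gaussian limits for projections go back to Sudakov and to Diaconis and Freedman (1984). For inner products of log-concave vectors, see Jiang, Lee and Vempala (2019) and Liu (2026). Lemma B.3 is inspired by the gradient complexity of Eldan (2018). It uses the Gaussian shift from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Appendix C uses volume sampling (see Avron and Boutsidis, 2013) and a form of Maurey's empirical method.

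## 3 Our setting

### 3.1 Perception coherence and other notions

Let $X,Y,Y'$ be independent inputs with a common law on a standard Borel space $\mathcal X$. The teacher $f_1$ and the student $f_2$ induce dissimilarities $d_1,d_2$ on $\mathcal X$. The rank of $Y$ from the reference point $X$ is
$$F_i=\mathbb P\big(d_i(X,Y')<d_i(X,Y)\mid X,Y\big)+\xi_i\,\mathbb P\big(d_i(X,Y')=d_i(X,Y)\mid X,Y\big).$$
Here the $\xi_i$ are independent and uniform on $[0,1]$. Thus ties are broken at random, and each $F_i$ is uniform. Without ties, $F_i$ is the cumulative function of Nguyen et al.

**Definition 3.1.** The *global perception coherence level* and the *squared rank loss* are
$$\mathrm{GPCL}=1-\mathbb E|F_1-F_2|,\qquad \mathcal L=\mathbb E(F_1-F_2)^2.$$
The *triplet accuracy* $\mathrm{Acc}$ is the probability that the two models agree on which of $Y,Y'$ is closer to $X$, with ties decided by fair coins.

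The quantity $\mathcal L$ is the population version, with exact ranks, of the training loss of Nguyen et al. An uninformative student has $\mathrm{GPCL}=2/3$.

### 3.2 Students of a given width

**Definition 3.2.** A *student of width $m$* is any measurable map $f_2:\mathcal X\to\mathbb R^m$ with cosine or Euclidean dissimilarity. More generally, we allow any $d_2(x,y)$ that is a strictly increasing function of $\langle a(x),b(y)\rangle$, for measurable $a,b:\mathcal X\to\mathbb R^{m+2}$.

The *PCA student* is $Pf_1$ with cosine dissimilarity, where $P$ projects onto the top $m$ eigenvectors of the teacher's covariance. A cosine involving the zero vector is set to zero.

## 4 Theoretical aspects

Sections 4.1 and 4.2 state the capacity law. Sections 4.3 and 4.4 give the two results behind it. We fix $\kappa>0$ throughout.

**Assumption 4.1 (Concentrated teacher).** The teacher uses cosine dissimilarity. Its feature vector $T=f_1(X)\in\mathbb R^D$ is centered, with covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma^2\ge\kappa D$. Its law $P_T$ satisfies Talagrand's inequality
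$$W_2^2(Q,P_T)\le2\,\mathrm{KL}(Q\|P_T)\quad\text{for every law }Q.$$

The standard Gaussian satisfies this inequality, and it is preserved by products and 1-Lipschitz maps (Talagrand, 1996). Hence it holds for $N(0,\Sigma)$ with $\Sigma\preceq I$, and for any 1-Lipschitz network applied to a Gaussian latent variable. It implies $\mathbb Ee^{t(f(T)-\mathbb Ef(T))}\le e^{t^2/2}$ for 1-Lipschitz $f$ (Bobkov and Götze, 1999). In particular, $\operatorname{Var}f(T)\le1$ and $\Sigma\preceq I$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, extended by zeros, and set
$$\rho_m=\Big(\sum_{i\le m}\lambda_i^2\Big/\sum_i\lambda_i^2\Big)^{1/2}.$$
In Theorems 4.1 and 4.2, the term $o(1)$ tends to zero as $D\to\infty$. It is uniform over teachers, students and $1\le m\le D$.

### 4.1 The best coherence at a given width

**Theorem 4.1 (Capacity law).** Under Assumption 4.1, optimizing over all students of width $m$ gives
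$$\begin{aligned}
\sup\mathrm{GPCL}&=1-\frac1\pi\arccos\frac{1+\rho_m}2+o(1),\\
\inf\mathcal L&=\frac16-\frac1\pi\arcsin\frac{\rho_m}2+o(1),\\
\sup\mathrm{Acc}&=1-\frac1\pi\arccos\rho_m+o(1).
\end{aligned}$$
The PCA student attains all three values up to $o(1)$.

The proof is in Appendix A.

**Discussion.** For an isotropic teacher, $\rho_m=\sqrt{m/D}$, and the limits are as follows.

| $m/D$ | 0 | 1/8 | 1/4 | 1/2 | 9/10 | 1 |
|---|---|---|---|---|---|---|
| Best coherence | 0.667 | 0.737 | 0.770 | 0.826 | 0.928 | 1 |
| Best triplet accuracy | 0.500 | 0.615 | 0.667 | 0.750 | 0.898 | 1 |

Coherence $\alpha\in[2/3,1]$ then requires the width ratio $(2\cos(\pi(1-\alpha))-1)^2$. For $\alpha=0.9$, this ratio is about $0.81$.

### 4.2 All neighborhood sizes at once

Let $\Phi$ be the standard normal distribution function. Let $C_\rho$ be the joint distribution function of $(\Phi(\zeta),\Phi(\zeta'))$, where $(\zeta,\zeta')$ is a standard Gaussian pair with correlation $\rho$.

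**Theorem 4.2 (Joint law of ranks).** Under Assumption 4.1, every student of width $m$ satisfies
$$\mathbb P(F_1\le u,\ F_2\le v)\le C_{\rho_m}(u,v)+o(1),$$
uniformly in $u,v\in[0,1]$. For the PCA student, equality holds up to $o(1)$.

The proof is in Appendix A. Dividing by a fixed $u>0$ gives the best recall of the teacher's nearest $u$-fraction when the student retrieves a $v$-fraction.

### 4.3 What one comparison can reveal

**Theorem 4.3 (Gaussian residual).** Consider a sequence of instances with $D\to\infty$. In each, $X$ and $Y$ are independent, possibly with different laws. The vectors $T=T(X)$ and $T'=T'(Y)$ satisfy the distributional conditions of Assumption 4.1 with the same $\Sigma$. Let
$$Z=\frac{\langle T,T'\rangle}{\|\Sigma\|_F},\qquad S=\operatorname{sign}\langle g(X),h(Y)\rangle,$$
where $g,h$ are measurable maps into $\mathbb R^d$, $d\le2D$, and $\langle g,h\rangle\ne0$ almost surely. If $\rho_d\to\rho$, every subsequential weak limit of $(S,Z)$ has the form
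$$\big(S,\ \rho\zeta_1+\sqrt{1-\rho^2}\,\zeta_2\big),$$
where $\zeta_1,\zeta_2$ are standard Gaussians and $\zeta_2$ is independent of $(S,\zeta_1)$.

The proof is in Appendix B.

### 4.4 Recovering a margin

Suppose Alice holds $X$ and Bob holds $Y$, with $X,Y$ independent. A *transcript* is a random variable $U$ such that $X,Y$ remain independent given $U$. Its *cells* are the conditional laws of $(X,Y)$. Its *cost* is $I(X,Y;U)$, the mean KL divergence of a cell from the original law.

Either party can extend a transcript by a message computed from their own input and private randomness. Costs add by the chain rule. A message with $N$ possible values costs at most $\log N$.

**Theorem 4.4 (Margin at sublinear cost).** Fix $\delta\in(0,1)$, let $d$ be sufficiently large in terms of $\delta$, and put $\gamma=\exp(-d^{0.01})$. Let $S=\operatorname{sign}\langle g(X),h(Y)\rangle$, where $g,h$ take finitely many values in $\mathbb R^d$ and $\langle g,h\rangle\neq0$. Then there is a finite transcript of cost at most $d/\log d$ with the following property. In each cell there are maps $a,b$ into the unit ball of $\mathbb R^d$ such that
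$$\mathbb P\big(S\,\langle a(X),b(Y)\rangle\ge\gamma\big)\ge1-\delta.\tag{1}$$

The proof is in Appendix C. A transcript of cost $o(D)$ barely moves a concentrated teacher. It nevertheless reduces an arbitrary student to one of limited precision.

## 5 Scope and Practical Considerations

**Scope.** Capacity here means output dimension. The upper bounds apply to every architecture and training procedure, but a small network may be unable to compute the PCA student. The results concern population ranks. They do not cover teachers with well-separated clusters or with only a few significant eigenvalues.

**Accuracy of the limit.** We give no useful convergence rate. The error is additive, so for $m=o(D)$ we obtain $\mathrm{GPCL}\to2/3$ without identifying the first-order gain.

## 6 Discussion and Conclusion

For concentrated high-dimensional teachers, a single spectral quantity determines the best perception coherence. Matching ranks in place of geometry does not lower the required width at leading order. Any benefit of rank-based training in this regime must come from something else, such as optimization or limits on the architecture. The corresponding law for clustered teachers remains open.

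## References

- Alon, Bădoiu, Demaine, Farach-Colton, Hajiaghayi, Sidiropoulos (2008). Ordinal embeddings of minimum relaxation. *ACM Trans. Algorithms*.
- Alon, Pach, Pinchasi, Radoičić, Sharir (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory A*.
- Arvanitakis, Chatziafratis, Luo (2026). Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
- Austin (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*.
- Avron, Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*
- Bilu, Linial (2005). Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*.
- Bindua, Hatami, Karimi, Robere (2026). Lower bounds for approximate sign rank. arXiv:2605.01038.
- Bobkov, Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*
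- Chatziafratis, Indyk (2024). Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490.
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- Frick, Hosseini, Vasileuski (2026). A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.
- Gelbrich (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*
- Hatami, Hosseini, Meng (2023). A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*.
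- Jiang, Lee, Vempala (2019). A generalized central limit conjecture for convex bodies. arXiv:1909.13127.
- Kremer, Nisan, Ron (1999). On randomized one-round communication complexity. *Comput. Complexity*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*
- Liu (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.
- Lovett (2016). Communication is bounded by root of rank. *J. ACM*.
- Nguyen, Gamboa, Zhang, Chhaibi, Gratton, Giaccone (2026). Feature representation transferring to lightweight models via perception coherence. *TMLR*; arXiv:2505.06595.
- Ordentlich, Polyanskiy (2024). Optimal quantization for matrix multiplication. arXiv:2410.13780.
- Sao (2026). Exact limits of random projections for preserving geometry. arXiv:2609.02155.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
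- van der Vaart, Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Proof of Theorems 4.1 and 4.2

It suffices to consider a sequence with $D\to\infty$ and $\rho_m\to\rho$. We pass to subsequences freely. Since $\lambda_i\le1$, adding $o(D)$ dimensions does not change $\rho$. Put $T'=f_1(Y)$, and define $Z$ as in Theorem 4.3.

**Step 1: Teacher ranks.** Fix $t$, and let $S=\pm1$ be the sign of $\mathbb P(Z\le t\mid X)-\Phi(t)$, with $S=1$ at zero. Theorem 4.3 applies with $d=1$. In the limit, $Z$ is standard Gaussian and independent of $S$. Therefore
$$\mathbb E\big|\mathbb P(Z\le t\mid X)-\Phi(t)\big|=\mathbb E\big[S(\mathbf 1_{Z\le t}-\Phi(t))\big]\to0.$$
By monotonicity, the conditional distribution function converges uniformly in $t$, in probability. Given $X$, the teacher orders points by decreasing $Z\sqrt{\operatorname{tr}\Sigma}/|T'|$, unless $T=0$. Both $|T|$ and $|T'|$ equal $(1+o_P(1))\sqrt{\operatorname{tr}\Sigma}$. Hence
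$$F_1=\Phi(-Z)+o_P(1).\tag{2}$$

**Step 2: Upper bound.** Fix $u,v\in(0,1)$, and let $K=\langle a(X),b(Y)\rangle$ be as in Definition 3.2. Let $t(X)$ be the conditional $v$-quantile of $K$. For a suitable $w(X)$, the event $F_2\le v$ is almost surely
$$\{K<t(X)\}\cup\{K=t(X),\ \xi_2\le w(X)\}.$$
Regard $\xi_2$ as part of $Y$, and put
$$S=\operatorname{sign}\big(t(X)-K+\eta(w(X)-\xi_2)\big).$$
This sign has a representation in dimension $m+4$. If $\eta>0$ tends to zero fast enough, the events $\{S=1\}$ and $\{F_2\le v\}$ differ with probability $o(1)$.

By (2) and Theorem 4.3, any limit of $\mathbb P(F_1\le u,F_2\le v)$ equals $\mathbb E[\mathbf 1_{S=1}q(\zeta_1)]$. Here $\mathbb P(S=1)=v$ and
$$q(x)=\mathbb P\big(\rho x+\sqrt{1-\rho^2}\,\zeta_2\ge-\Phi^{-1}(u)\big).$$
Since $q$ is nondecreasing, this expectation is largest when $\{S=1\}=\{\zeta_1\ge-\Phi^{-1}(v)\}$. It then equals $C_\rho(u,v)$. The bound is uniform in $u,v$, because both sides are 1-Lipschitz in each variable.

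**Step 3: PCA.** If $\rho=0$, the function $q$ is constant, so every student attains equality. Suppose $\rho>0$, and put $Z_1=\langle PT,PT'\rangle/\|\Sigma\|_F$. For $0<|\alpha|,|\beta|\le1$, we have
$$\alpha Z_1+\beta(Z-Z_1)=\langle AT,A'T'\rangle/\|\Sigma\|_F.$$
Here $A=\sqrt{|\alpha|}P+\sqrt{|\beta|}(I-P)$, and $A'$ has the signs of $\alpha,\beta$ inserted. The vectors $AT,A'T'$ have the same covariance and satisfy Assumption 4.1 with a smaller $\kappa$. By Theorem 4.3, this combination tends to $N(0,\alpha^2\rho^2+\beta^2(1-\rho^2))$.

Thus $(Z,Z_1/\rho_m)$ tends to a standard Gaussian pair with correlation $\rho$. Step 1, applied to $PT$, gives $F_2=\Phi(-Z_1/\rho_m)+o_P(1)$. This proves Theorem 4.2.

**Step 4: Coherence and loss.** If $C$ is the joint distribution function of $(F_1,F_2)$, then
$$\mathrm{GPCL}=2\int_0^1C(u,u)\,du,\qquad \mathcal L=\frac23-2\iint C(u,v)\,du\,dv.$$
For $C=C_\rho$, the two integrals are Gaussian quadrant probabilities with correlations $(1+\rho)/2$ and $\rho/2$. At correlation $t$, the quadrant probability is $\frac14+\frac1{2\pi}\arcsin t$. This gives the first two formulas of Theorem 4.1.

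**Step 5: Triplets.** Let the second input consist of $Y$, $Y'$ and the tie-breaking coin, and take $T'=(f_1(Y)-f_1(Y'))/\sqrt2$. By concentration of the norms, the teacher's answer is $\operatorname{sign}Z$ with probability $1-o(1)$. As in Step 2, the student's answer agrees with a sign of dimension $m+3$ with probability $1-o(1)$.

In the limit of Theorem 4.3, the best predictor of $\operatorname{sign}Z$ from $(S,\zeta_1)$ is $\operatorname{sign}\zeta_1$. It succeeds with probability $1-\arccos(\rho)/\pi$. The argument of Step 3 shows that PCA attains this value. ∎

## Appendix B. Proof of Theorem 4.3

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. We call a random vector $W$ *$r$-regular* if
$$\mathbb E\big[(\varphi'(W)/\varphi(W))^{1/r}\big]\le1\quad\text{for every nondegenerate Gaussian density }\varphi'.$$
Such a vector is centered with identity covariance (Lemma B.2). For a complex function $\psi$ with $|\psi|\le1$, define
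$$\Delta_\psi(w)=\mathbb E\big[\psi(W)(W-iw)e^{i\langle w,W\rangle}\big]\in\mathbb C^n,\qquad w\in\mathbb R^n.$$
This vector measures the failure of Gaussian integration by parts. It satisfies $|\Delta_\psi(w)|\le(1+|w|)\|\psi(W)\|_2$.

We write $[t]_A$ for $t$ clipped to $[-A,A]$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$. The lemmas of Section B.2 do not depend on any other result of this paper.

### B.1 Proof of the theorem

**Step 1: Regularize.** By padding with zeros, assume $d\ge\sqrt D$. By changing $S$ with probability $o(1)$, assume that $g,h$ take finitely many values and have nonzero inner products. Fix $\delta$ and apply Theorem 4.4. In each cell, apply Lemma B.1 to
$$H=(H_1,H_2)=(b(Y),T')+(\gamma/D)\,\xi\in\mathbb R^n,$$
where $n=d+D$, $r=n^{0.02}$ and $\xi$ is standard Gaussian. The combined transcript $U$ costs at most $d/\log d+O(n^{0.99})=o(D)$.

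In each of its cells, $H_j=b_j+M_jW$, where $W$ is $r$-regular and independent of $X$. Set
$$\widetilde S=\operatorname{sign}\langle a(X),H_1\rangle,\qquad\widetilde Z=\langle T,H_2\rangle/\|\Sigma\|_F.$$
Then $\mathbb P(\widetilde S\ne S)\le\delta+o(1)$, and $\widetilde Z-Z\to0$ in $L^2$. We may assume that $a$ never vanishes. Thus $\widetilde S=\operatorname{sign}(\langle u,W\rangle-t)$, where $u,t$ depend on $(X,U)$ and $u$ is a unit vector in the row space of $M_1$.

**Step 2: Isolate the residual.** By Talagrand's inequality, the laws of $T$ and $H_2$ in a cell are within $W_2$-distance $o_P(\sqrt D)$ of the original laws of $T$ and $T'$.

Gelbrich's inequality (1990) states that two laws with covariances $\Sigma',\Sigma$ have $W_2$-distance at least $\min_O\|\Sigma'^{1/2}-\Sigma^{1/2}O\|_F$, where $O$ is orthogonal. By the polar decomposition of $M_2$, there is therefore a matrix $M_*$ with
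$$M_*M_*^\top=\Sigma,\qquad\|M_2-M_*\|_F^2=o_P(D).$$
Since $\|M_*\|\le1$, only $o_P(D)$ singular values of $M_2$ exceed 2. Let $L$ be spanned by the corresponding right singular vectors and the rows of $M_1$. Then $\dim L\le d+o_P(D)$, and $\Gamma=P_{L^\perp}M_2^\top$ has norm at most 2. Define
$$z=\frac{\Gamma T}{\|\Sigma\|_F},\qquad y=\frac{P_LM_2^\top T}{\|\Sigma\|_F},\qquad R=\frac{\langle T,b_2\rangle}{\|\Sigma\|_F}+\langle y,W\rangle.$$
We have $\widetilde Z=R+\langle z,W\rangle$ and $\mathbb ER^2+\mathbb E|z|^2=1+o(1)$. In particular, $R$, $|y|$ and $|z|$ are tight.

The singular values of $M_*^\top\Sigma^{1/2}$ are the $\lambda_i$. The Eckart–Young theorem gives
$$\|\Gamma\Sigma^{1/2}\|_F\ge\Big(\sum_{i>\dim L}\lambda_i^2\Big)^{1/2}-o_P(\sqrt D).$$
For fixed $\Gamma$, under the original law of $T$, the variable $|\Gamma T|$ has second moment $\|\Gamma\Sigma^{1/2}\|_F^2$ and variance at most 4. Coupling this law with the cell law yields
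$$|z|^2\ge1-\rho^2-o_P(1).\tag{3}$$

**Step 3: Control integration by parts.** In each cell, take the dictionary of Lemma B.4 and project its centers $u_0$ onto $L$. It remains valid for unit vectors in $L$. Fix $A$. Let $\mathcal D$ consist of all $\Delta_\psi(w)$ with $|w|\le A$ and $\psi=\mathbf 1\{\langle u_0,W\rangle>t'\}$, where $u_0$ is a center and $t'\in[-\infty,\infty)$. This set depends only on the cell.

For each $u_0$, these nested indicators have an $n^{-1/2}$-net in $L^2$ of size at most $n+1$. By Lemma B.3, $\mathcal D$ has a $2n^{-0.03}$-net of size at most $\exp(2n^{0.9})$, contained in the ball of radius $1+A$.

The maximum of $|\langle\Gamma T,p\rangle|$ over points $p$ of this net is a $2(1+A)$-Lipschitz function of $T$. Under the original law its mean is $O_A(n^{0.45})$, by subgaussianity. Coupling with the cell law gives
$$\sup_{\Delta\in\mathcal D}|\langle z,\Delta\rangle|=o_P(1).\tag{4}$$
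Now integrate over the threshold $t'$. This extends (4), uniformly, to all $\psi=F(\langle u_0,W\rangle)$ with $|F(-\infty)|+\int|F'|$ bounded by a fixed constant.

**Step 4: Prove independence.** Let $(u_0,s)$ be the dictionary pair for $u$, and let $c\le1$ be the constant of Lemma B.4. Put $v=(u-u_0)/s$ and
$$Q=\big[(\langle u_0,W\rangle-t)/s\big]_{1+\delta^{-1/2}}+\langle v,W\rangle.$$
Since $|v|\le1$, the variable $Q$ is tight. Lemma B.4 and Chebyshev's inequality give $\mathbb P(\widetilde SQ\ge c)\ge1-2\delta$. Therefore
$$\mathbb P(SQ\ge c)\ge1-3\delta-o(1).\tag{5}$$

Fix real $\theta,\alpha$, and let $\chi(\tau)=\mathbb E[e^{i\theta Q+i\alpha R+i\tau\langle z,W\rangle}\mid X,U]$. Since $v,y\in L$ and $z\perp L$,
$$\chi'(\tau)+\tau|z|^2\chi(\tau)=i\big\langle z,\Delta_\psi(\theta v+\alpha y+\tau z)\big\rangle.$$
Here $\psi$ is a constant phase times the exponential of $i\theta$ times the clipped term in $Q$. Step 3 covers this $\psi$. By (4) and the tightness of $|y|$ and $|z|$, the right side is $o_P(1)$, uniformly for $|\tau|\le|\alpha|$. Solving the equation gives
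$$\chi(\alpha)=e^{-\alpha^2|z|^2/2}\chi(0)+o_P(1).$$
Thus $(Q,Z)$ has the same weak limits as $(Q,R+|z|\zeta)$, where $\zeta$ is an independent standard Gaussian. By (3), each such limit has the form $(Q,R'+\sqrt{1-\rho^2}\zeta_2)$, with $\zeta_2$ independent of $(Q,R')$ and $\mathbb ER'^2\le1$.

**Step 5: Conclude.** By (5), any limit of $(S,Z)$ is within total variation $3\delta$ of the law of such a pair $(\operatorname{sign}Q,R'+\sqrt{1-\rho^2}\zeta_2)$. Let $\delta\to0$ and use the tightness of $R'$. The limit itself then has the form $(S,R'+\sqrt{1-\rho^2}\zeta_2)$, with $\zeta_2$ independent of $(S,R')$.

Apply this first with $S\equiv1$ and $d=1$. Any limit of $Z$ is $R'+\zeta_2$ and has second moment at most 1, so it is standard Gaussian. In the general case, characteristic functions now force $R'\sim N(0,\rho^2)$. ∎

### B.2 Technical lemmas

**Lemma B.1 (Regular mixtures).** Let $H=H_0+\sigma\xi\in\mathbb R^n$, where $\mathbb E|H_0|^2<\infty$, $0<\sigma\le1$, and $\xi$ is an independent standard Gaussian. For $r>1$, there is a random variable $\Omega$ such that, given $\Omega$, the vector $H$ is an invertible affine image of an $r$-regular vector. Moreover,
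$$I(H;\Omega)\le\frac{\frac12\mathbb E|H_0|^2+n\log(1/\sigma)}{r-1}.$$

*Proof.* Let $p$ be the density of $H$, which is bounded. Index the Gaussian densities $\varphi_\omega$ by mean and covariance, and put $q_\omega=\varphi_\omega^{1/r}$. This family is bounded in $L^r(p)$.

As $\omega$ leaves compact sets, $q_\omega\to0$ in $p$-measure. Indeed, if the least covariance eigenvalue tends to zero, then $q_\omega\to0$ uniformly outside a slab of any fixed width. If that eigenvalue stays bounded below, then $q_\omega\to0$ pointwise. Hence $\{q_\omega\}\cup\{0\}$ is compact in $L^1(p)$. So is the set of mixtures $f=\int q_\omega\,d\pi$ over subprobability measures $\pi$.

By Fatou's lemma applied to $f-\log f$, the functional $\mathbb E\log f(H)$ is upper semicontinuous. Let $f$ maximize it. Differentiating toward $q_\omega$ gives $\mathbb E[q_\omega(H)/f(H)]\le1$ for every $\omega$. Integrating against $\pi$ shows that $\pi$ is a probability measure and that equality holds $\pi$-almost everywhere.

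Given $H$, draw $\Omega$ from $q_\omega(H)\pi(d\omega)/f(H)$. The conditional density of $H$ is $p_\omega=pq_\omega/f$. It satisfies $\int(q_{\omega'}/q_\omega)p_\omega\le1$ for all $\omega'$. This is $r$-regularity in coordinates where $\varphi_\omega$ is standard.

Finally,
$$(r-1)\log\frac{q_\omega}{f}+\log\frac{p_\omega}{\varphi_\omega}=\log p-r\log f.$$
Take expectations, and compare $f$ with $\varphi^{1/r}$. We obtain $(r-1)I(H;\Omega)\le\mathrm{KL}(p\|\varphi)$. Convexity of KL bounds the right side by $\frac12\mathbb E|H_0|^2+n\log(1/\sigma)$. ∎

**Lemma B.2 (Properties of regular vectors).** Let $W\in\mathbb R^n$ be $r$-regular, with $1\le r\le n/2$, and let $W'$ be an independent copy.

1. $W$ is subgaussian, $\mathbb EW=0$, $\mathbb EWW^\top=I$, and $\operatorname{Var}(W^\top QW)\le2r\|Q\|_F^2$ for symmetric $Q$.
2. $\mathbb E|\langle W,W'\rangle|^k\le4\,k!\,(rn)^{k/2}$ for all $k\ge1$.
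3. $\mathbb P(|\langle u,W\rangle-t|\le s)\le(2s)^{1/r}$ for all unit $u$, real $t$ and $s>0$.

*Proof.* Take $\varphi'$ to be the density of $N(rv,I)$, and then of $N(0,(I-Q)^{-1})$ with $Q\prec I$. This gives
$$\mathbb Ee^{\langle v,W\rangle}\le e^{r|v|^2/2},\qquad\mathbb Ee^{W^\top QW/(2r)}\le\det(I-Q)^{-1/(2r)}.$$
Expanding at zero proves the first claim. With $Q=(r/n)I$, we obtain
$$\mathbb Ee^{\pm\langle W,W'\rangle/\sqrt{rn}}\le\mathbb Ee^{|W|^2/(2n)}\le2,$$
which proves the second. For the third, change the marginal of $\varphi$ along $u$ to $N(t,s^2)$. On the slab, $\varphi'/\varphi\ge e^{-1/2}/s$. ∎

**Lemma B.3 (Few failures of integration by parts).** Fix $A$. Let $n$ be large in terms of $A$, and let $W\in\mathbb R^n$ be $n^{0.02}$-regular. For every $|\psi|\le1$, the set $\{\Delta_\psi(w):|w|\le A\}$ has an $n^{-0.03}$-net of size at most $\exp(n^{0.81})$.

*Proof.* Write $r=n^{0.02}$. The function $J(x)=\mathbb E[\psi(W)(W-x)e^{\langle x,W\rangle}]$ is entire on $\mathbb C^n$, and $J(iw)=\Delta_\psi(w)$. Let $\Xi$ have independent circular complex Gaussian coordinates with $\mathbb E|\Xi_j|^2=\tau=n^{-0.8}$. Put $\psi_w=\psi(W)e^{i\langle w,W\rangle}$. The part of $J(iw+\Xi)$ of degree $k\ge1$ in $\Xi$ is
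$$J_k=\mathbb E_W\Big[\psi_w\Big((W-iw)\frac{\langle\Xi,W\rangle^k}{k!}-\Xi\frac{\langle\Xi,W\rangle^{k-1}}{(k-1)!}\Big)\Big].$$

We have $J_1=M\Xi$ with $M=\mathbb E[\psi_w(WW^\top-I-iwW^\top)]$. By Lemma B.2, $\|M\|_F\le2\sqrt r+A$. Hence $\mathbb E|J_1|^2=O_A(n^{-0.78})$.

For $k\ge2$, we use two identities. For real vectors $x,x'$,
$$\mathbb E\big[\langle\Xi,x\rangle^k\overline{\langle\Xi,x'\rangle^k}\big]=k!\,\tau^k\langle x,x'\rangle^k.$$
For $q$ homogeneous of degree $k-1$, polar coordinates give $\mathbb E|\Xi|^2|q(\Xi)|^2=\tau(n+k-1)\mathbb E|q(\Xi)|^2$. By Lemma B.2, the terms of $J_k$ with prefactors $W$, $w$ and $\Xi$ therefore have second moments at most
$$4(k+1)\tau^k(rn)^{(k+1)/2},\qquad4A^2\tau^k(rn)^{k/2},\qquad4(n+k)\tau^k(rn)^{(k-1)/2}.$$
We have $\tau\sqrt{rn}=n^{-0.29}$ and $\tau^2(rn)^{3/2}=n^{-0.07}$. Summing the $L^2$ norms gives
$$\mathbb E|J(iw+\Xi)-J(iw)|^2=O_A(n^{-0.07}).$$

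Thus the set $E_w=\{x:|J(x)-J(iw)|\le n^{-0.03}/2\}$ contains $iw+\Xi$ with probability at least $1/2$. The likelihood ratio of $iw+\Xi$ to $\Xi$ has second moment $e^{2|w|^2/\tau}$. By Cauchy–Schwarz, $\mathbb P(\Xi\in E_w)\ge\frac14e^{-2A^2/\tau}$.

Values $J(iw)$ at distance greater than $n^{-0.03}$ have disjoint sets $E_w$. A maximal separated family therefore has at most $4e^{2A^2n^{0.8}}$ members. ∎

**Lemma B.4 (A dictionary of scales).** Fix $\delta\in(0,1)$. There is $c=c(\delta)\in(0,1/2]$ such that the following holds for large $n$. For every $n^{0.02}$-regular $W\in\mathbb R^n$, there is a dictionary of at most $\exp(n^{0.9})$ pairs $(u_0,s)$, with $0<s\le1$. Each unit vector $u$ has a pair satisfying
$$|u-u_0|\le s,\qquad\sup_t\mathbb P(|\langle u,W\rangle-t|\le cs)\le\delta.$$

*Proof.* Put $N=\lceil8/\delta\rceil$, $\theta=200/\delta$ and $c=1/(N\theta)$. Fix a ball with center $u_0$ and radius $s$. Suppose that $u=u_0+sv$ lies in this ball and violates the second inequality. Write $K=\langle u,W\rangle/s$ and $\chi_j=\mathbb Ee^{ij\theta K}$. For some $t$, we have $\mathbb P(|K-t|\le c)>\delta$. Hence
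$$\frac\delta4\le\mathbb E\Big|\frac1N\sum_{j=0}^{N-1}e^{ij\theta(K-t)}\Big|^2\le\frac1N+\max_{1\le j<N}|\chi_j|.$$
Choose $j\ge1$ with $|\chi_j|\ge\delta/8$. For $\psi=e^{ij\theta\langle u_0,W\rangle/s}$,
$$\Delta_\psi(j\theta v)=\mathbb E[We^{ij\theta K}]-ij\theta\chi_jv.$$
The first term has norm at most 1. So some point $p$ of the net from Lemma B.3 satisfies $|p+ij\theta\chi_jv|\le2$. Consequently, $v$ is within $0.08$ of the real span of $\operatorname{Re}p$ and $\operatorname{Im}p$. The violators in our ball can therefore be covered by $\exp(n^{0.82})$ balls of radius $s/2$.

Start from the unit ball and iterate. By Lemma B.2, no unit vector is a violator once $s\le\delta^{n^{0.02}}$. There are $O_\delta(n^{0.02})$ generations, and the balls from all of them form the dictionary. ∎

## Appendix C. Proof of Theorem 4.4

Throughout, $d$ is large in terms of $\delta$, and $C$ denotes absolute constants. The notation $\widetilde O(t)$ means at most $t(\log d)^C$.

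### C.1 Thin vectors and flat sets

Let $\mu$ be a law on the unit sphere of $\mathbb R^d$ with $d\int gg^\top d\mu=I$. For a set $G$ and a vector $v$, define
$$B_G=d\int_Ggg^\top d\mu\preceq I,\qquad N(v)=\{g:|\langle g,v\rangle|>1\}.$$

A vector $v$ is *$(\epsilon,\epsilon',k)$-thin* if $\mu(N(v))\le\epsilon$ and
$$\operatorname{tr}(B_GB_{N(v)})\le k\quad\text{whenever }\mu(G)\le\epsilon'.$$
If $v_1,\dots,v_q$ are such vectors and $|c_a|\le1/q$, then $\sum_ac_av_a$ is $(q\epsilon,\epsilon',qk)$-thin.

Let $\nu$ be a finitely supported law on $\mathbb R^d$. A subset $\mathcal B$ of its support is *$(\ell,R)$-flat* if, apart from $\nu$-mass $d^{-3}$, it lies within distance $R$ of a union of at most $e^\ell$ subspaces, each of dimension at most $\ell$. We always take $\ell\ge1$.

We will use the following *greedy criterion*. Suppose that every law on $\mathcal B$ gives mass at least $e^{-\ell}$ to the $R$-neighborhood of some subspace of dimension at most $\ell$. Removing these neighborhoods one at a time shows that $\mathcal B$ is $(\ell+\log d,R)$-flat.

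### C.2 Proof of the theorem

**Step 0: Reduction.** We may take $g,h$ themselves as the inputs. Call a product law *tame* if it satisfies (1) for some $a,b$. The product laws on our finite set form a compact space, and the tame ones form a closed subset.

Put $\Lambda=(\log d)/d$. Among mixtures of product laws that equal the original law, maximize
$$\mathbb P(\text{the cell is tame})-\Lambda\cdot\text{cost}.$$
A maximizer exists by upper semicontinuity. It can be taken finite by Carathéodory's theorem. Its value is nonnegative, so its cost is at most $1/\Lambda$. If one of its cells is not tame, maximality implies that every transcript within that cell satisfies
$$\mathbb P(\text{tame})\le\Lambda\cdot\text{cost}.\tag{6}$$
It remains to show that (6) is impossible for any product law. Assume that it holds.

Private randomness may be treated as part of the inputs. Forgetting it preserves conditional independence and cannot increase cost. It also preserves tameness, since the randomness in $a,b$ can be fixed.

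Let Alice add to $g$ a uniform vector from a ball so small that no sign changes. The functional $\mathbb E\log|Ag|$ is now at least $\log\|A\|$ minus a constant, so it has a minimizer over $\det A=1$. At the minimizer, $Ag/|Ag|$ has second-moment matrix $I/d$.

Replace $g$ by $Ag/|Ag|$ and $h$ by $A^{-\top}h$. The law $\mu$ of $g$ is then as in Section C.1 and has a density on the sphere. Let $\nu$ be the law of $h$, and put $K=\langle g,h\rangle$. We may rescale each value of $h$ by any positive factor.

Suppose a transcript of cost $I$ determines a guess $\widehat S\in\{0,\pm1\}$ with $\mathbb P(\widehat S=-S)\le d^{-2}$. A cell with a nonzero guess and conditional error at most $\delta$ is tame, with constant $a,b$. Markov's inequality and (6) give
$$\mathbb P(\widehat S\ne0)\le\Lambda(I+1).\tag{7}$$

**Step 1: Large values on flat sets are cheap to find.** We use the covering bound for VC-subgraph classes (van der Vaart and Wellner, 1996, Theorem 2.6.7). If $\dim V\le\ell$ and $\eta\le1/2$, the functions $[\langle\cdot,v\rangle]_{2R}$ with $v\in V$ have a $2\eta R$-net in $L^1(\mu)$ of size at most $\eta^{-C\ell}$.

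Let $\mathcal B$ be $(\ell,R)$-flat, and take $\eta=d^{-3}$. If $h\in\mathcal B$ is within $R$ of a listed subspace $V$, Bob sends $V$ and the net vector $v^*$ representing $P_Vh$. Alice then announces $\operatorname{sign}\langle g,v^*\rangle$ if $|\langle g,v^*\rangle|>3R/2$. In all other cases the guess is zero.

This protocol uses $O(\ell\log d)$ bits. The two clipped functions differ by at least $R/2$ with probability at most $4\eta$. So, outside an event of probability $d^{-2}$, the guess is never wrong, and it is nonzero whenever $h\in\mathcal B$ and $|K|>3R$. By (7),
$$\mathbb P(h\in\mathcal B,\ |K|>3R)\le\widetilde O(\ell)/d.\tag{8}$$

**Step 2: Rare large values give thin vectors.** Suppose that $\mu(N(h))\le\epsilon$ for all $h\in\mathcal B$, where $\epsilon\ge1/d$. We claim that, for every $\epsilon'$,
$$\mathbb E\Big[\mathbf 1_{h\in\mathcal B}\sup_{\mu(G)\le\epsilon'}\operatorname{tr}\big(B_GB_{N(h/6d^2)}\big)\Big]\le\widetilde O(1+d\epsilon\epsilon').\tag{9}$$

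Take any law on $\mathcal B$. Lemma C.1, with $E=\mathbb R^d$, gives a basis $t_1,\dots,t_d$ such that, for half of the mass, the set $J=\{a:t_a\in N(h)\}$ has size at most $4\epsilon d$. Such an $h$ is within $2d^2$ of the $|J|$-dimensional subspace orthogonal to all $t_a$ with $a\notin J$. There are at most $(d+1)^{4\epsilon d}$ choices of $J$. By the greedy criterion, $\mathcal B$ is $(\widetilde O(\epsilon d),2d^2)$-flat.

Now let Bob choose any set $G(h)$ of measure at most $\epsilon'$. Alice sends a vector $g'$ drawn with density $d\langle g,g'\rangle^2$ relative to $\mu$. This costs at most $\log d$. The vector $g'$ has law $\mu$ and is independent of $h$.

Bob says whether $h\in\mathcal B$ and $g'\in G(h)$. Only then do they run the protocol of Step 1. The total cost is $\widetilde O(1+d\epsilon\epsilon')$. The guess is nonzero with probability at least
$$\frac1d\,\mathbb E\big[\mathbf 1_{h\in\mathcal B}\operatorname{tr}(B_{G(h)}B_{N(h/6d^2)})\big]-d^{-2}.$$
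Thus (7) proves (9).

**Step 3: Many vectors lie near few subspaces.** Rescale each $h$ so that $\mu(N(h))=d^{-3/4}$. By (9), for half of the mass, $h/6d^2$ is $(d^{-3/4},d^{-1/4},\widetilde O(1))$-thin. By Lemma C.3, a set of mass at least $1/3$ lies within $R$ of at most $e^\ell$ subspaces of dimension at most $\ell$, where
$$\ell=\widetilde O(1),\qquad1\le R\le\exp(\widetilde O(1)).\tag{10}$$

For each $h$, the mass $\mu(|K|>d^{-8i})$ cannot more than double at every step $i=0,\dots,\lfloor\log_2d\rfloor$. Choose a step from $i$ to $i+1$ where it does not, and multiply $h$ by $d^{8(i+1)}$. This preserves (10).

Group the resulting masses dyadically. We obtain a subset $\mathcal B$ with $\nu(\mathcal B)\ge1/\widetilde O(1)$ and a number $\epsilon\ge d^{-3/4}$ such that
$$\mu(|K|>1)\le\epsilon,\qquad\mu(|K|>d^8)\ge\epsilon/4\qquad(h\in\mathcal B).\tag{11}$$

**Step 4: The mass $\epsilon$ is large.** Apply (9) with $\epsilon'=4(\ell+1)\epsilon$. After discarding at most half of $\mathcal B$, every $h/6d^2$ is $(\epsilon,\epsilon',k)$-thin, with $k=\widetilde O(1+d\epsilon^2)$.

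Consider the members of $\mathcal B$ assigned to one subspace $V$. Among them choose $h_1,\dots,h_p$, with $p\le\ell$, whose projections onto $V$ form a basis of maximal volume for the span of all the projections. By Cramer's rule, each member can be written as
$$h=\sum_ac_ah_a+w,\qquad|c_a|\le1,\qquad P_Vw=0.$$
Then $|w|\le(\ell+1)R$, and $w/(6d^2(\ell+1))$ is $((\ell+1)\epsilon,\epsilon',(\ell+1)k)$-thin.

By Lemma C.2, these vectors $w$ are covered by $\exp(\widetilde O(k))$ sets of diameter at most $d^6$. Adjoin one representative at a time to $h_1,\dots,h_p$. The resulting spans show that $\mathcal B$ is $(\widetilde O(k),d^6)$-flat.

Now (8) and (11) give $d\epsilon\le\widetilde O(1+d\epsilon^2)$. Since $d\epsilon\ge d^{1/4}$, this forces $\epsilon\ge1/\widetilde O(1)$. Therefore
$$\mathbb P(h\in\mathcal B,\ |K|>1)\ge1/\widetilde O(1).\tag{12}$$

**Step 5: Contradiction.** We use the subspaces from (10), which we may take to be nonzero. Bob says whether $h\in\mathcal B$, and they stop if it is not. Otherwise he sends $V$ and $v^*$ as in Step 1, now with $\eta=d^{-10}/R$. This costs $\widetilde O(1)$. Put
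$$K_0=[\langle g,P_Vh\rangle]_{2R}+\langle g,P_{V^\perp}h\rangle,\qquad K_1=[\langle g,v^*\rangle]_{2R}+\langle g,P_{V^\perp}h\rangle.$$
The number $K_0$ has sign $S$, and $|K_0|\ge\min(|K|,R)$. For a unit vector $e\in V$, we have $K_1=\langle a,b\rangle$ with
$$a=P_{V^\perp}g+\frac{[\langle g,v^*\rangle]_{2R}}{2R}\,e,\qquad b=P_{V^\perp}h+2Re.$$
These vectors satisfy $|a|\le2$ and $|b|\le3R$.

Let $\widetilde b=b+d^{-10}\xi$, with $\xi$ standard Gaussian, and put $K_2=\langle a,\widetilde b\rangle$. Outside an event of probability $O(d^{-4})$, the numbers $K_0,K_1,K_2$ are within $d^{-6}$ of each other.

Bob applies Lemma B.1 to $\widetilde b/3R$ with $r=d^{0.02}$, and sends $\Omega$. This costs $\widetilde O(d^{0.98})$. In each cell,
$$K_2=\alpha+\beta\langle u,W\rangle,$$
where $W$ is $r$-regular and known to Bob. Alice knows $\alpha$, $\beta\ge0$ and the unit vector $u$. Since $\alpha^2+\beta^2$ is a conditional second moment of $K_2$, we have $|\alpha|,\beta\le d^2R$ outside probability $O(d^{-4})$.

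Alice finds the pair $(u_0,s)$ of Lemma B.4, with parameter $\delta/2$. She announces whether $\beta s\ge d^{-5}$.

- **If $\beta s\ge d^{-5}$, they stop.** In the resulting cell, $\mathbb P(|K_2|\le cd^{-5})\le\delta/2$. Outside this event and the exceptional event, $SK_1\ge d^{-6}\ge6R\gamma$. So these cells are tame, with maps $a/2$ and $b/3R$, apart from total probability $O_\delta(d^{-4})$.
- **Otherwise they make a guess.** Provided $|\alpha|,\beta\le d^2R$, Alice sends $u_0$ and the numbers $\alpha,\beta$ rounded to precision $d^{-5}$. This costs $O(d^{0.9})$. Bob can then estimate $K_2$ with $L^2$ error $O(d^{-5})$. He announces the sign of the estimate if its absolute value exceeds $1/2$. Outside probability $O(d^{-4})$, this guess is never wrong, and it is nonzero whenever $|K|>1$.

By (12), the final cell is tame with probability at least $1/\widetilde O(1)$. But $\Lambda\cdot\text{cost}=\widetilde O(d^{-0.02})$. This contradicts (6). ∎

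### C.3 Technical lemmas

**Lemma C.1 (Test points).** Let $E\subseteq\mathbb R^d$ be a subspace of dimension $j\ge1$. There are random unit vectors $t_1,\dots,t_j$ such that
$$|v|\le2d^2\max_a|\langle t_a,v\rangle|\quad\text{for all }v\in E,$$
and $\mathbb E\#\{a:t_a\in G\}\le2\operatorname{tr}(P_EB_G)$ for every set $G$.

*Proof.* Let $\Psi$ be the $j\times j$ matrix with rows $\sqrt dP_Et_a$, written in an orthonormal basis of $E$. Draw the tuple with density $\det(\Psi)^2/j!$ relative to $\mu^{\otimes j}$. By isotropy this is a probability density, and each $t_a$ has density $d|P_Et|^2/j$. So the expected number of points in $G$ is $\operatorname{tr}(P_EB_G)$.

Cramer's rule gives $\mathbb E\|\Psi^{-1}\|_F^2\le j^2(j-1)!/j!=j$. Condition on the event $\|\Psi^{-1}\|_F^2\le2j$, which has probability at least $1/2$. ∎

**Lemma C.2 (Covering thin vectors).** Let $4\epsilon\le\epsilon'$, $k\ge1$ and $A\ge2$. The $(\epsilon,\epsilon',k)$-thin vectors of norm at most $A$ can be covered by $\exp(Ck\log^2d\,\log A)$ sets of diameter at most $d^3$.

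*Proof.* Let $\mathcal U$ be the set of unit vectors $u$ for which $d^2u$ is $(2\epsilon,\epsilon',2k)$-thin. We first construct a net of $\mathcal U$.

Fix $u\in\mathcal U$, and write $N=N(d^2u)$. Draw $g'$ with density $d\langle g',u\rangle^2$ relative to $\mu$, and put $w=\mathbf 1_N(g')/\langle g',u\rangle$. For each $g$, the variable $w\langle g,g'\rangle$ has mean $\langle g,B_Nu\rangle$ and second moment $g^\top B_Ng$. Also,
$$|u-B_Nu|\le(u^\top B_{N^c}u)^{1/2}\le d^{-3/2}.$$

Draw $\lceil C\log d\rceil$ blocks of $n=\lceil Ck\rceil$ independent samples, and round each $w$ to $d^{-2}\mathbb Z$. Let $\widehat K(g)$ be the median of the block means of $w\langle g,g'\rangle$, clipped to $[-1,1]$. By the Chebyshev and Hoeffding inequalities, for each $g$,
$$|\widehat K(g)-\langle g,u\rangle|\le2\sqrt{g^\top B_Ng/n}+2d^{-3/2}$$
except with probability $d^{-2}$.

With probability at least $1/2$, the exceptional $g$ have measure at most $2d^{-2}$. Call such a sample *good for $u$*. For a good sample and every $G$ with $\mu(G)\le\epsilon'$,
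$$d\int_G(\widehat K(g)-\langle g,u\rangle)^2d\mu\le\frac{16k}n+O(1/d)\le10^{-4}.$$

Suppose that one sample is good for both $u$ and $u'$. Take $G=N(d^2u)\cup N(d^2u')$. Then
$$|u-u'|^2=d\int\langle g,u-u'\rangle^2d\mu\le4\cdot10^{-4}+4d^{-3}\le40^{-2}.$$

Each rounded pair $(g',w)$ has density at most $3d^5$ relative to one fixed law, the product of $\mu$ and the uniform law on $d^{-2}\mathbb Z\cap[-d^2,d^2]$. Under this reference law, the good samples for any $u$ have probability at least $\exp(-Ck\log^2d)$. Vectors at distance greater than $1/40$ have disjoint sets of good samples. Hence $\mathcal U$ has a $1/40$-net of size at most $\exp(Ck\log^2d)$.

Now consider a set of thin vectors of diameter at most $\Delta$, where $\Delta\ge d^3$, and fix a member $v_0$. The members within $\Delta/4$ of $v_0$ form one part. For every other member $v$, the direction of $v-v_0$ lies in $\mathcal U$. Partition these members by nearest net point and by the length $|v-v_0|$, in intervals of size $\Delta/4$. Every part has diameter at most $\Delta/2$. Repeating this $O(\log A)$ times proves the lemma. ∎

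**Lemma C.3 (Thin sets of vectors are flat).** Let $k\ge\log d$ be an integer, and suppose $k^4\epsilon\le\epsilon'$. Every set $\mathcal B\subseteq\operatorname{supp}\nu$ of $(\epsilon,\epsilon',k)$-thin vectors is $(k^C,\exp(k^C))$-flat.

No bound on the norms of the vectors is assumed.

*Proof.* Put
$$q=12k+1,\qquad J=4qk+1,\qquad\eta=\tfrac12d^{-2}(2d^3)^{-J},\qquad R=qd^3/\eta.$$
Then $\log R=O(k^3)$. Take any law on $\mathcal B$. By the greedy criterion, it suffices to find a subspace of dimension less than $q$ whose $R$-neighborhood has mass at least $\exp(-k^C)$.

**1. The invariant.** We construct unit vectors $v_1,v_2,\dots$, each at distance at least $d^{-3}$ from the span of its predecessors. Set
$$E_j=\operatorname{span}(v_1,\dots,v_j),\qquad G_j=\bigcup_{i\le j}\{g:|\langle g,v_i\rangle|>2\eta\}.$$
We maintain $\mu(G_j)\le jq\epsilon$. We also maintain a set $\mathcal H_j\subseteq\mathcal B$, of mass at least $\exp(-Cjk^7)$, on which
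$$\operatorname{tr}\big(B_{G_j}B_{G_j\cap N(h)}\big)\ge\frac1{2q}\operatorname{tr}B_{G_j}^2.\tag{13}$$
Initially, $G_0$ is empty and $\mathcal H_0=\mathcal B$.

**2. The construction stops before stage $J$.** Let $j\le J$, and write $E=E_j$ and $G=G_j$. Then $\mu(G)\le\epsilon'$. By back substitution, each unit $u\in E$ is a combination of the $v_i$ whose absolute coefficients sum to at most $(2d^3)^j$. Hence $|\langle g,u\rangle|\le d^{-2}$ outside $G$, and $u^\top B_{G^c}u\le d^{-3}$.

It follows that $\operatorname{tr}B_G^2\ge j/2$. Thinness and (13) then give $j\le4qk<J$.

We record one more consequence. Write $P_E=B_GP_E+B_{G^c}P_E$, and use $B_GP_EB_G\preceq B_G$. For every $h\in\mathcal B$,
$$\operatorname{tr}(P_EB_{N(h)})\le2\operatorname{tr}(B_GB_{N(h)})+2jd^{-3}\le3k.\tag{14}$$

**3. Finding a new direction.** Apply Lemma C.1 to $E_j$, using no test points if $j=0$. By (14), the points can be chosen so that, for half of the mass of $\mathcal H_j$, at most $12k$ of them lie in $N(h)$. Restrict to the most likely such subset of test points. This leaves a set $\mathcal H'$ of relative mass at least $2^{-j-1}$.

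If a $1/(2q)$ fraction of $\mathcal H'$ lies within $R$ of a subspace of dimension less than $q$, we are done. Otherwise, draw $h_1,\dots,h_q$ independently from $\mathcal H'$. With probability at least $1/2$, each $h_a$ is farther than $R$ from the span of the others.

For each such tuple, choose a unit vector $v=\sum_ac_ah_a$ orthogonal to the selected test points. This is possible because there are at most $q-1$ of them. The distance condition gives $|c_a|\le1/R$. Therefore $|\langle g,v\rangle|\le q/R\le\eta$ at every test point, and also everywhere outside $\bigcup_aN(h_a)$.

Write $s=\operatorname{dist}(v,E_j)$. Lemma C.1 gives $1-s\le|P_{E_j}v|\le2d^2(\eta+s)$. Thus $s\ge d^{-3}$.

**4. Restoring the invariant.** The vectors $(R/q)v$ are $(q\epsilon,\epsilon',qk)$-thin. By Lemma C.2, an $\exp(-O(k^7))$ fraction of the tuples produce vectors $v$ in one set of diameter $\eta$. Let $v_{j+1}$ be one of these vectors, and put $F=G_{j+1}\setminus G_j$.

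Each of these tuples satisfies $F\subseteq\bigcup_aN(h_a)$. So $\mu(F)\le q\epsilon$, and each of them contains a vector $h$ with
$$\operatorname{tr}\big(B_{G_{j+1}}B_{F\cap N(h)}\big)\ge\frac1q\operatorname{tr}\big(B_{G_{j+1}}B_F\big)\ge\frac1{2q}\big(\operatorname{tr}B_{G_{j+1}}^2-\operatorname{tr}B_{G_j}^2\big).$$
Let $\mathcal H_{j+1}$ consist of the members of $\mathcal H'$ with this property. By a union bound, its relative mass is at least $\exp(-O(k^7))$. Adding the last inequality to (13) gives (13) at stage $j+1$.

The construction can stop only by finding the required subspace, and it stops before stage $J$. The $R$-neighborhood of that subspace has mass at least $\exp(-O(k^9))$. ∎
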